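# Gap-Dependent Regret Bounds with No Assumption on the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a reinforcement learner can model the suboptimality gaps and nothing else. Suppose that the gap function $V^\star-Q^\star$ lies in a known class of linear dimension $d$. The values, rewards and transitions may be arbitrary, and an adaptive adversary may replace them in every episode. We give one algorithm whose regret over $K$ episodes, against each episode's own optimal policy, is $\widetilde O(\min\{d^2/\mathrm{gap}_{\min},\,d\sqrt K\})$. The bound is independent of the numbers of states and actions and polylogarithmic in the horizon. Both rates are optimal up to logarithms. The main technique is "staking", an exploration rule that adjusts the size of a randomized experiment while the episode unfolds.

## 1 Introduction

Guarantees for reinforcement learning (RL) usually rest on a model of how the world responds: a finite state space, low-rank transitions, or a class of value functions. Most also assume that the world is the same in every episode. Yet the regret can be expressed through one function. Writing $\mathrm{gap}(x,a)=V^\star(x)-Q^\star(x,a)$, every policy $\pi$ satisfies

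$$V_0^\star-V_0^\pi=\mathbb E^\pi\Big[\sum_{h=1}^H \mathrm{gap}(x_h,a_h)\Big].\tag{1}$$

Simchowitz and Jamieson (2019) proved that positive gaps give logarithmic regret in finite time in tabular MDPs, with no dependence on diameter or ergodicity. They closed by asking about infinite action sets, function approximation, and algorithmic ideas beyond optimism. In their work and its successors, the algorithm learns values or transitions and pays for the complexity of those objects.

We ask whether a model of the gaps alone is enough. There are two reasons for doubt. A linear model of $Q^\star$ can require exponentially many episodes even when the minimum gap is constant (Wang et al., 2021). Adversarial transitions can do the same in a tabular MDP (Tian et al., 2021). Nevertheless, a linear model of the gaps gives RL the regret of a linear bandit.

### 1.1 Contributions

Let $\Gamma_k$ be the sum of the gaps of the actions played in episode $k$, and normalize returns to $[0,1]$. Our algorithm, $\mathsf{Stake}$, guarantees with high probability that

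$$\sum_{k=1}^K\Gamma_k^2=\widetilde O(d^2)$$

whenever the gap function lies in a known class of dimension $d$ (Theorem 2.4).

- The regret is $\widetilde O(\min\{d^2/\mathrm{gap}_{\min},d\sqrt K\})$ (Corollary 2.1). The algorithm does not know $\mathrm{gap}_{\min}$, ties are allowed, and there is no burn-in term.
- No value function has to be realizable. Transitions, rewards and initial states may change adversarially between episodes. Only the total reward of each episode is observed.
- The bound is minimax optimal up to logarithms, jointly in $d$, $K$ and $\mathrm{gap}_{\min}$ (Proposition 2.2).
- A relative error of order $1/\sqrt d$ in the gap model is free, and this threshold is sharp up to logarithms (Theorem 2.4 and Proposition 2.3).

The guarantee is statistical. We do not claim a running time polynomial in $d$.

### 1.2 Related Work

**Gap-dependent bounds.** The tabular bound of Simchowitz and Jamieson (2019) was refined by Dann et al. (2021), Xu et al. (2021), Chen et al. (2025) and Zhang et al. (2025). For linear MDPs with per-step rewards in $[0,1]$, He et al. (2021) obtained regret $\widetilde O(d^3H^5/\mathrm{gap}_{\min})$. Zhang et al. (2026) improved this to $\widetilde O(d^2H^3/\mathrm{gap}_{\min}+d^6H^5)$. Their lower bound is quadratic in $d$ for a class of optimistic algorithms, and linear in $d$ in general. All of these works assume fixed, structured transitions. Linear MDPs and our model are incomparable.

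**Realizability alone.** Linearity of $Q^\star$ is insufficient (Weisz et al., 2021; Wang et al., 2021). Du et al. (2021) proved polynomial sample complexity when both $Q^\star$ and $V^\star$ are linear. That problem is computationally hard (Kane et al., 2022).

The closest result to ours is by Liu et al. (2025), who obtain regret $O(H\sqrt{dK\log|\mathcal F|})$ for a class $\mathcal F$ of linear $(Q^\star,V^\star)$ pairs. Their framework also lets the model change, provided that $Q^\star$ and $V^\star$ stay fixed. We constrain only the difference of the two functions, and our bound is gap-dependent and has no polynomial factor of $H$.

**Adversarial transitions.** Known bounds either grow with the total change in the transitions (Jin et al., 2023) or are exponential in the horizon (Wang et al., 2026).

**Modeling the gaps.** Parametrizing the gaps while leaving values unspecified goes back to Murphy (2003) and Robins (2004), who study estimation from recorded treatments. The moment condition in Section 3 is theirs. For $H=1$, Krishnamurthy et al. (2018) obtain regret $\widetilde O(d\sqrt K)$ with a linear treatment effect and an adversarial baseline.

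**Techniques.** We borrow the trace calculation behind the analysis of Thompson sampling (Russo and Van Roy, 2016) and log-determinant regularization of second moments (Zimmert and Lattimore, 2022). We also use reservoir sampling (Vitter, 1985) and weights in the style of regret matching (Hart and Mas-Colell, 2000). To our knowledge, the staking rule and the pathwise inequality of Proposition 3.1 are new.

### 1.3 Problem Setting, Notation, and Organization

**Episodic MDPs.** The state set $\mathcal S$ and action set $\mathcal A$ are arbitrary. The stage $h\in[H]$ is part of the state, and all functions and selections are taken to be measurable.

Before episode $k$, an adversary who sees all earlier episodes chooses an MDP $\mathcal M_k$ on $(\mathcal S,\mathcal A)$ with horizon $H$. Rewards are nonnegative and sum to at most $1$ along every trajectory, from any starting state. The learner sees the states $x_{k,h}$, chooses the actions $a_{k,h}$, and finally sees the total reward $G_k$. Its rule $\pi_k$ may be randomized and history-dependent.

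**Regret.** Let $\mathrm{gap}^k$ be the gap function of $\mathcal M_k$, and let $\mathbb E_k$ condition on the earlier episodes and on $\mathcal M_k$. Set $\Gamma_k=\sum_h\mathrm{gap}^k(x_{k,h},a_{k,h})$. By (1),

$$\mathrm{Regret}_K:=\sum_{k=1}^K\big(V^\star_{k,0}-V^{\pi_k}_{k,0}\big)=\sum_{k=1}^K\mathbb E_k\Gamma_k .$$

**Notation and organization.** We write $\lesssim$ for inequality up to a universal constant, $\|v\|_X^2=v^\top Xv$, and $\|f\|_\rho^2=\int f^2d\rho$. The mass of a measure $\nu$ is $|\nu|$. For a confidence parameter $\delta\in(0,1]$, put

$$D=d+1,\qquad L=8\log(16DHK/\delta).$$

Section 2 states the results and Section 3 presents the method. The appendix contains the proofs.

### 1.4 Gap Classes

**Definition 1.1.** A *gap class of dimension $d$* is a compact subset $\mathcal G$ of a $d$-dimensional space of functions on $\mathcal S\times\mathcal A$, such that each $g\in\mathcal G$ takes values in $[0,1]$ and has a zero at every state. We fix a policy $\pi_g$ with $g(x,\pi_g(x))=0$ for all $x$.

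The learner knows $\mathcal G$ on all of $\mathcal S\times\mathcal A$. When $\mathcal A$ is finite, one may take all such functions in the span of $d$ known features. Here are four examples.

1. **Tabular MDPs with changing dynamics.** With $S$ states per stage and $A$ actions, $d=SAH$.
2. **State aggregation.** If the gaps depend on the state only through one of $m$ labels, then $d=mA$. States with the same label may have unrelated values and transitions.
3. **Quadratic gaps.** Take $g(x,a)=(a-\Theta\psi(x))^\top M(a-\Theta\psi(x))$ with $a\in\mathbb R^n$ and $\psi(x)\in\mathbb R^p$. Let $(\Theta,M)$ range over a compact set on which Definition 1.1 holds. Then $d\le(n+p)^2$, however nonlinear the dynamics are. Related models appear in Murphy (2003) and Gu et al. (2016).
4. **Linear $Q^\star$ and $V^\star$.** Here $d$ is at most the sum of the two dimensions.

Apart from the normalization of rewards, the gap function places no constraint on the transitions. For any kernel $p$ and function $V$, the mean reward $V-g-pV$ gives an MDP with optimal value $V$ and gap function $g$.

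## 2 Main Results

**Logarithmic regret.** We begin with the exactly realizable case, a consequence of Theorem 2.4.

**Corollary 2.1.** *Suppose that every $\mathcal M_k$ has the same gap function $g^\star\in\mathcal G$, and let $\mathrm{gap}_{\min}$ be the infimum of its positive values. With probability at least $1-\delta$, $\mathsf{Stake}$ satisfies*

$$\mathrm{Regret}_K\lesssim\min\Big\{\frac{d^2L^4}{\mathrm{gap}_{\min}},\ dL^2\sqrt K\Big\}.$$

Taking $\delta=1/K$ gives the same bound in expectation. Up to logarithms, these are the rates known for stochastic linear bandits (Abbasi-Yadkori et al., 2011).

**The tabular case.** For a fixed tabular MDP, the corollary is weaker than the specialized bounds, because it is quadratic in $SAH$. Unlike those bounds, it continues to hold when the transitions are redrawn in every episode.

### 2.1 Sub-optimality Gap Lower Bound

The rate cannot be improved, even for a fixed MDP with $H=1$.

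**Proposition 2.2.** *Let $d\ge2$, $K\ge1$ and $\gamma\in(0,1/8]$. There is a gap class $\mathcal G$ of dimension $d$ with the following property. For every algorithm, some fixed MDP with gap function in $\mathcal G$ and $\mathrm{gap}_{\min}\ge\gamma$ has*

$$\mathbb E\,\mathrm{Regret}_K\gtrsim\min\{d^2/\gamma,\ d\sqrt K,\ K\}.$$

The $d\sqrt K$ term is classical (Dani et al., 2008). Since regret never exceeds $K$, Corollary 2.1 and Proposition 2.2 determine the minimax regret over $d$-dimensional classes up to logarithms.

### 2.2 Why Randomize, and How Accurate Must the Model Be?

Deterministic algorithms, including the usual optimistic ones, fail in this setting, as Krishnamurthy et al. (2018) observed for bandits. Take two actions whose rewards differ by $1/2$. In each episode the adversary shifts both rewards so that the action about to be played pays exactly $1/2$. The observations do not depend on which action is better, so in one of the two cases the regret is at least $K/4$.

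It is also not enough to model each gap up to a constant factor. The next proposition adapts a construction of Du et al. (2020) and Lattimore et al. (2020).

**Proposition 2.3.** *Let $d\ge2$ and $\eta=2\sqrt{\log(2K)/(d-1)}$. There are a gap class $\mathcal G$ of dimension $d$ and a family of fixed MDPs with $\mathrm{gap}_{\min}=1/2$, each satisfying $|g-\mathrm{gap}|\le\eta\cdot\mathrm{gap}$ for some $g\in\mathcal G$, such that every algorithm has expected regret at least $K/4$ on one of them.*

### 2.3 Interpolating Between the Two Rates

Our main theorem controls all scales of gaps at once and allows the model to be inexact. Relative error of this kind was studied for linear bandits by Liu et al. (2023).

**Theorem 2.4 (Main bound).** *Suppose that some $g^\star\in\mathcal G$ satisfies, almost surely and for every $k$,*

$$\sum_{h=1}^H\big|g^\star(x_{k,h},a_{k,h})-\mathrm{gap}^k(x_{k,h},a_{k,h})\big|\le\eta\,\Gamma_k+\zeta_k,\tag{2}$$

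*where $\eta\le2^{-17}(DL)^{-1/2}$, $\zeta_k\in[0,1]$ and $\sum_k\zeta_k^2\le E$. Then $\mathsf{Stake}$, given $\mathcal G,K,\delta$ and $E$, satisfies with probability at least $1-\delta$*

$$\sum_{k=1}^K\Gamma_k^2+\sum_{k=1}^K\mathbb E_k\Gamma_k^2\ \lesssim\ d(d+E)L^4 .$$

To obtain Corollary 2.1, take $E=0$. Each $\Gamma_k$ is zero or at least $\mathrm{gap}_{\min}$, so $\Gamma_k\le\Gamma_k^2/\mathrm{gap}_{\min}$. Cauchy–Schwarz gives the $\sqrt K$ bound.

More generally, let $\mathrm{clip}[t\,|\,\epsilon]=t\,\mathbb I\{t\ge\epsilon\}$ be the clipping operator of Simchowitz and Jamieson. When $E=0$, we have simultaneously for all $\epsilon>0$

$$\sum_k\mathrm{clip}[\Gamma_k\,|\,\epsilon]\lesssim d^2L^4/\epsilon .$$

With a constant additive error $\zeta_k=\zeta$, the regret is $\widetilde O(d\sqrt K+\sqrt d\,\zeta K)$.

## 3 Gap-Dependent Bounds via "Staking"

**Coordinates.** Choose a basis of the span of $\mathcal G$, consisting of members of $\mathcal G$, with the largest possible absolute determinant (Awerbuch and Kleinberg, 2004). By Cramer's rule, each $g\in\mathcal G$ has coefficients in $[-1,1]$. Padding with zeros if needed, we get $g=\langle\theta_g,\phi\rangle$ with $\theta_g\in[-1,1]^d$ and $\phi(x,a)\in[0,1]^d$. In $\mathbb R^D$, put

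$$v_g=(1,\theta_g),\qquad \varphi(x,a)=(0,\phi(x,a)),\qquad e_0=(1,0,\dots,0).$$

Within an episode we drop the index $k$ and write $\varphi_h=\varphi(x_h,a_h)$, $\Phi=\sum_h\varphi_h$ and $g_h=g(x_h,a_h)$. The *charge* of a hypothesis $g$ after $h$ steps is $C_h(g)=\sum_{t\le h}g_t$, and $C=C_H$. This is the loss that $g$ claims we have incurred.

**Testing without values.** By (1), the mean of $G+C(g^\star)$ does not depend on the policy. It is therefore uncorrelated with the learner's coin flips, and a hypothesis can be tested by measuring this correlation.

For example, draw $\ell$ from a distribution $\rho$ on $\mathcal G$ and play $\pi_\ell$. Let $m=v_\ell-\int v_g\,d\rho$, and suppose that $X=\int v_gv_g^\top d\rho$ is invertible. Since $C(\ell)=0$, every trajectory satisfies

$$\int (v_g^\top X^{-1}m)\,\big(G+C(g)\big)\,d\rho(g)=\langle m,Ge_0+\Phi\rangle=-\int C\,d\rho .$$

For $g^\star$ the integrand has mean zero. The average hypothesis, however, fails the test by exactly the average charge, whatever the dynamics.

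This test adds noise even in episodes where no mistake is made, which leads to $\sqrt K$ regret. For logarithmic regret, the size of $m$ should be proportional to the charge. But the charge is known only at the end of the episode, while the coins must be tossed before the actions.

### 3.1 The Staking Trick

We let the experiment grow during the episode. Given a finitely supported $\rho$, the learner keeps a measure $\nu$ on $\operatorname{supp}\rho$, called the *stake*, and a *leader* $\ell\in\operatorname{supp}\rho$. Initially $\nu=0$ and $\ell$ is arbitrary.

To *raise* by a nonzero measure $\mu$, first set $\nu\leftarrow\nu+\mu$. Then, with probability $|\mu|/|\nu|$, replace the leader by a draw from $\mu/|\mu|$. Raising by zero does nothing.

> **$\mathsf{Play}(\rho)$.** For $h=1,\dots,H$, observe $x_h$ and do the following.
>
> 1. If $h\ge2$ and $\|C_{h-1}\|_\rho\le3L$, raise by the measure $\mu(g)=\rho(g)\,g_{h-1}$.
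> 2. Find $f_h,f'_h\in\operatorname{supp}\rho$ maximizing $w_h=f_h(x_h,\pi_{f'_h}(x_h))$. If $w_h>|\nu|/2$, raise by the measure with mass $w_h$ on each of $f_h$ and $f'_h$. Call this a *challenge*.
> 3. Record $\nu_h=\nu$, $\ell_h=\ell$ and $m_h=|\nu_h|\,v_{\ell_h}-\int v_g\,d\nu_h$. Play $a_h=\pi_{\ell_h}(x_h)$.

Step 1 handles charge that accumulates in small amounts. Step 2 handles a single disagreement that is large compared with the current stake.

Let $\mathcal J$ be the set of steps with a challenge, and define

$$P=\sum_{h\in\mathcal J}w_h^2,\qquad P'=\sum_{h\in\mathcal J}w_h^2\,\mathbb I\{\ell_h=f'_h\},$$

$$s=|\nu_H|,\qquad y=\|C\|_\rho,\qquad N=32P+2y^2 .$$

Let $\mathcal H_h$ contain everything up to and including $x_h$, but not the coins of step $h$.

**Proposition 3.1 (Staking).** *In any MDP, with $m_0=0$:*

*(a) $\mathbb E[m_h\mid\mathcal H_h]=m_{h-1}$.*

*(b) $P\le2$, $\ s\le4L$ and $s^2\le N$.*

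*(c) On every trajectory with $y\le3L$, $\ \sum_h\langle m_h,\varphi_h\rangle\le P/8-P'-N/512$.*

*(d) $\mathbb E\exp(P/8-P')\le1$.*

By (d), the terms $P/8-P'$ have a logarithmically bounded sum over episodes, with high probability. So (c) gives a signal of order $N$. This dominates both the squared charge $y^2$ and the squared size $s^2$ of the experiment.

### 3.2 Analysis of $\mathsf{Stake}$

We make no attempt to optimize constants. Set

$$\lambda=e^{-L},\quad\Lambda=3DL,\quad\varepsilon=2^{-18},\quad\kappa=\frac{\varepsilon}{\Lambda L^2},\quad\alpha=\frac D{D+E},$$

and write $X(\rho)=\lambda I+\int v_gv_g^\top d\rho$.

> **$\mathsf{Stake}$.** Start with scores $W_0=0$ and candidates $\mathcal V_0=\mathcal G$. In episode $k$:
>
> 1. Let $\rho_k$ maximize $\int W_{k-1}\,d\rho+\log\det X(\rho)$ over distributions on $\mathcal V_{k-1}$. Put $X_k=X(\rho_k)$.
> 2. Run $\mathsf{Play}(\rho_k)$. With $z_h(g)=\kappa\,v_g^\top X_k^{-1}m_h$, set
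> $$T_k(g)=z_H(g)\,G+\sum_h z_h(g)\,g_h+6L^2z_H(g)^2+2^{-10}\kappa\,C(g)^2 .$$
> 3. Set $W_k=W_{k-1}+\alpha T_k$ and $\mathcal V_k=\{g\in\mathcal V_{k-1}:C(g)\le L,\ W_k(g)\ge-DL\}$.

If the candidate set becomes empty, the algorithm keeps its last distribution. Otherwise a finitely supported maximizer exists. Indeed, each $W_k$ is a quadratic form in $v_g$, so the objective depends only on $X(\rho)$, and compactness and Carathéodory's theorem apply. Write $U_{k-1}$ for the maximum in step 1.

The first two terms of $T_k$ are the test. The third offsets its noise, and the fourth credits each hypothesis with its squared charge.

Call episode $k$ *regular* if $g^\star\in\mathcal V_{k-1}$ and $\|v_g\|^2_{X_k^{-1}}\le\Lambda$ for all $g\in\mathcal V_{k-1}$. This is determined before the episode begins. The next two propositions assume the conditions of Theorem 2.4.

**Proposition 3.2 (The true score grows).** *For a regular episode, there is a random variable $\xi_k$ with $\mathbb E_ke^{-\xi_k}\le1+1/K$ such that, whenever $\Gamma_k\le L/4$,*

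$$T_k(g^\star)\ge\xi_k+2^{-13}\kappa\,\Gamma_k^2-\zeta_k^2 .$$

**Proposition 3.3 (The potential stays bounded).** *If episode $k$ is regular and $\mathcal V_k\ne\emptyset$, then*

$$U_k-U_{k-1}\le\alpha\kappa\,(P_k/8-P'_k)+1/K .$$

The second proposition keeps every candidate's score below $O(DL)$. The first says that the score of $g^\star$ grows like $\alpha\kappa\sum_k\Gamma_k^2$. Comparing the two proves Theorem 2.4 (Appendix C.3).

## 4 Conclusion

A $d$-dimensional model of the gaps is enough for the optimal linear-bandit rates in episodic RL. The learner needs no model of values or transitions, and neither has to stay fixed.

Two questions remain open for tabular MDPs with fixed gaps and changing dynamics. We do not know whether our bound can be improved to a sum of inverse gaps. We also do not know whether polynomial running time is possible in that special case.

## References

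- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Awerbuch, Kleinberg (2004). Adaptive routing with end-to-end feedback. STOC.
- Chen, Zhou, Zhang, Fazel, Du (2025). Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521.
- Dani, Hayes, Kakade (2008). Stochastic linear optimization under bandit feedback. COLT.
- Dann, Marinov, Mohri, Zimmert (2021). Beyond value-function gaps. arXiv:2107.01264.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.
- Du, Kakade, Lee, Lovett, Mahajan, Sun, Wang (2021). Bilinear classes. ICML.
- Gu, Lillicrap, Sutskever, Levine (2016). Continuous deep Q-learning with model-based acceleration. ICML.
- Hart, Mas-Colell (2000). A simple adaptive procedure leading to correlated equilibrium. Econometrica.
- He, Zhou, Gu (2021). Logarithmic regret for reinforcement learning with linear function approximation. ICML.
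- Jin, Liu, Rouyer, Chang, Wei, Luo (2023). No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS.
- Kane, Liu, Lovett, Mahajan (2022). Computational-statistical gaps in reinforcement learning. COLT.
- Krishnamurthy, Wu, Syrgkanis (2018). Semiparametric contextual bandits. ICML.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Liu, Yin, Wang (2023). No-regret linear bandits beyond realizability. UAI.
- Liu, Wei, Zimmert (2025). Decision making in hybrid environments: a model aggregation approach. arXiv:2502.05974.
- Murphy (2003). Optimal dynamic treatment regimes. JRSS B.
- Robins (2004). Optimal structural nested models for optimal sequential decisions. Second Seattle Symposium in Biostatistics.
- Russo, Van Roy (2016). An information-theoretic analysis of Thompson sampling. JMLR.
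- Simchowitz, Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814.
- Tian, Wang, Yu, Sra (2021). Online learning in unknown Markov games. ICML.
- Vitter (1985). Random sampling with a reservoir. ACM TOMS.
- Wang, Wang, Kakade (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.
- Wang, Ji, Shi, Zou (2026). Minimax optimal adversarial reinforcement learning. arXiv:2611.38536.
- Weisz, Amortila, Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. arXiv:2010.01374.
- Xu, Ma, Du (2021). Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. COLT.
- Zhang, Zheng, Xue (2025). Q-learning with fine-grained gap-dependent regret. arXiv:2510.06647.
- Zhang, Zheng, Xue (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.
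- Zimmert, Lattimore (2022). Return of the bias. COLT.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

## A Notation and Preliminaries

Appendix B proves the staking proposition, Appendix C the upper bound, and Appendix D the lower bounds. We use throughout that $L\ge27$ and $\log(4/\delta)\le L/8$.

Fix an episode. Write $r_h$ for its rewards and $\Delta_h=\mathrm{gap}^k(x_h,a_h)$, so that $\Gamma=\sum_h\Delta_h$. The history $\mathcal H_h$ includes $\mathcal M_k$ and the rewards before step $h$. Let $\mathcal H_h^+$ also include the coins of step $h$, and hence $a_h$.

**Lemma A.1.** *For any rule of the learner,*

$$\mathbb E\Big[\sum_{t\ge h}(r_t+\Delta_t)\,\Big|\,\mathcal H_h^+\Big]=V^\star(x_h).\tag{3}$$

*Moreover, $\mathbb P_k(\Gamma>t)\le2e^{-t/2}$. In particular, $\mathbb P_k(\Gamma>L/4)\le\delta/(8DHK)$.*

*Proof.* The Bellman equation gives $\mathbb E[r_t+V^\star(x_{t+1})\mid\mathcal H_t^+]=V^\star(x_t)-\Delta_t$. Summing over $t\ge h$ proves (3), and hence $\mathbb E[\sum_{t\ge h}\Delta_t\mid\mathcal H_h^+]\le1$. Now

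$$\Gamma^n\le n!\sum_{h_1\le\dots\le h_n}\Delta_{h_1}\cdots\Delta_{h_n}.$$

Conditioning successively removes the indices $h_n,\dots,h_1$ and gives $\mathbb E_k\Gamma^n\le n!$. Thus $\mathbb E_ke^{\Gamma/2}\le2$, and Markov's inequality finishes the proof. ∎

## B Proof of the Staking Bound (Proposition 3.1)

**(a)** Suppose that we raise from $(\nu,\ell)$ by $\mu$, and the new leader is $\ell'$. Then

$$\mathbb E\big[(|\nu|+|\mu|)\,v_{\ell'}\big]=|\nu|\,v_\ell+\int v_g\,d\mu .$$

So each raise preserves the conditional mean of $|\nu|v_\ell-\int v_g\,d\nu$.

**(b)** Just after a challenge at step $h$, the stake has mass less than $4w_h\le4\min\{1,\sqrt P\}$. Each challenge adds $2w_h$. Applying this to the last challenge gives $P\le\sum_{h\in\mathcal J}w_h\le2$.

The raises of step 1 together add $\int C_{h-1}\,d\rho\le\min\{y,3L\}$, where $h$ is the last step at which the condition of step 1 holds. Therefore

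$$s\le4\min\{1,\sqrt P\}+\min\{y,3L\}.\tag{4}$$

This gives $s\le4L$ and $s^2\le32P+2y^2$.

**(c)** The leader assigns gap zero to $a_h$, so $-\langle m_h,\varphi_h\rangle=\int g_h\,d\nu_h$. When $y\le3L$, step 1 is executed at every $h\ge2$. Hence $\nu_h$ puts mass at least $\rho(g)C_{h-1}(g)$ on each $g$, and a further mass $w_h$ on $f_h$ if $h\in\mathcal J$. If $\ell_h=f'_h$, then $f_h(x_h,a_h)=w_h$. Thus

$$-\sum_h\langle m_h,\varphi_h\rangle\ge P'+F,$$

where

$$F=\int\sum_hC_{h-1}(g)\,g_h\,d\rho=\frac12\int\Big(C(g)^2-\sum_hg_h^2\Big)d\rho .$$

Every $g\in\operatorname{supp}\rho$ has $g_h\le w_h$. At a challenge, $w_h\le\sqrt P$. At any other step, $w_h\le s/2$. By (4), in both cases $w_h\le2\sqrt P+y/2$. Since $\int C\,d\rho\le y$, we get

$$F\ge\tfrac12\big(y^2-(2\sqrt P+y/2)\,y\big)=y^2/4-y\sqrt P\ge y^2/8-2P .$$

Also $F\ge0$, so $F\ge F/32\ge y^2/256-P/16=N/512-P/8$.

**(d)** At a challenge, the leader becomes $f'_h$ with conditional probability at least $w_h/|\nu_h|\ge1/4$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, the conditional mean of $\exp(-w_h^2\,\mathbb I\{\ell_h=f_h'\})$ is at most $1-w_h^2/8\le e^{-w_h^2/8}$. Iterating over $h$ proves the claim. ∎

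## C Proof of the Main Regret Bound

Fix a regular episode, and write $\rho=\rho_k$, $X=X_k$ and $R=2s\sqrt\Lambda$. Regularity and Proposition 3.1(b) give, for all $h$ and all $g\in\mathcal V_{k-1}$,

$$\|m_h\|_{X^{-1}}\le R,\qquad L|z_h(g)|\le8\varepsilon,\qquad\kappa RL\le8\varepsilon,\qquad(\kappa RL)^2\le4\varepsilon\kappa N.\tag{5}$$

### C.1 Proof of Proposition 3.2

Write $z_h=z_h(g^\star)$, with $z_0=0$, and let $Z=\max_h|z_h|$. By Proposition 3.1(a), $(z_h)$ is a martingale. Doob's inequality gives $\mathbb E_kZ^2\le4\,\mathbb E_kz_H^2$. Define

$$u=z_HG+\sum_hz_h\Delta_h=\sum_h(z_h-z_{h-1})\Big(G+\sum_{t\ge h}\Delta_t\Big).$$

By (3), the last bracket has conditional mean $\sum_{t<h}r_t+V^\star(x_h)$ given $\mathcal H_h^+$. This is $\mathcal H_h$-measurable, and $z_h-z_{h-1}$ has mean zero given $\mathcal H_h$. Hence $\mathbb E_ku=0$. Put

$$\xi=u\,\mathbb I\{\Gamma\le L/4\}+6L^2z_H^2-\tfrac12L^2Z^2 .$$

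The first term has magnitude at most $Z(1+L/4)\le LZ/2$. By (5), the other two together have magnitude at most $6(LZ)^2\le LZ/2$. So $|\xi|\le LZ\le1$. Using $e^{-t}\le1-t+t^2$ on $[-1,1]$,

$$\mathbb E_ke^{-\xi}\le1+\mathbb E_k\big[u\,\mathbb I\{\Gamma>L/4\}\big]-6L^2\,\mathbb E_kz_H^2+\tfrac32L^2\,\mathbb E_kZ^2 .$$

The last two terms have a nonpositive sum by Doob's inequality. Since $|u|\le H+1$, Lemma A.1 gives $\mathbb E_ke^{-\xi}\le1+1/K$.

It remains to compare $\xi$ with $T_k(g^\star)$. By (2), the first two terms of $T_k(g^\star)$ differ from $u$ by at most

$$Z(\eta\Gamma+\zeta)\le\tfrac12L^2Z^2+(\eta^2\Gamma^2+\zeta^2)/L^2 .$$

Condition (2) also gives $(1-\eta)\Gamma\le C(g^\star)+\zeta$, and so $C(g^\star)^2\ge\Gamma^2/4-\zeta^2$. On $\{\Gamma\le L/4\}$ we conclude that

$$T_k(g^\star)\ge\xi+\big(2^{-12}\kappa-\eta^2/L^2\big)\Gamma^2-\zeta^2 .$$

The bound on $\eta$ ensures that $\eta^2/L^2\le2^{-13}\kappa$. ∎

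### C.2 Proof of Proposition 3.3

First-order optimality of $\rho$ says that every distribution $\rho'$ on $\mathcal V_{k-1}$ satisfies

$$\int W_{k-1}\,d(\rho'-\rho)+\operatorname{tr}\big(X^{-1}X(\rho')\big)-D\le0 .\tag{6}$$

Take $\rho'$ to be a maximizer defining $U_k$, which is supported on $\mathcal V_k\subseteq\mathcal V_{k-1}$. Put

$$Y=X^{-1/2}X(\rho')X^{-1/2},\qquad\mathrm{Div}=\operatorname{tr}Y-D-\log\det Y .$$

The quantity $\mathrm{Div}$ is the sum of $t-1-\log t\ge0$ over the eigenvalues $t$ of $Y$. By (6) and $\alpha\le1$,

$$U_k-U_{k-1}\le\alpha\int T_k\,d\rho'-\mathrm{Div}\le\alpha\Big(\int T_k\,d\rho'-\mathrm{Div}\Big).$$

It therefore suffices to prove

$$\int T_k\,d\rho'-\mathrm{Div}\le\kappa(P/8-P')+1/K .\tag{7}$$

Let $\omega=\sqrt{\lambda D}\,(H+1)$. Then $\omega\le1/(2K)$ and $\lambda\|\Phi\|^2\le\omega^2$.

**Case 1: $y>3L$.** Here $\|\Phi\|_X^2>9L^2$. Every $g\in\mathcal V_k$ has $C(g)\le L$, so $\|\Phi\|^2_{X(\rho')}\le2L^2$. Thus $Y$ has an eigenvalue at most $2/9$, and $\mathrm{Div}\ge1/2$.

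For $g\in\mathcal V_k$, (5) gives $T_k(g)\le16\varepsilon+384\varepsilon^2+\varepsilon\le1/4$. The left side of (7) is therefore at most $-1/4$. The right side is at least $-2\kappa\ge-1/4$, since $P'\le P\le2$.

**Case 2: $y\le3L$.** Let $\Psi=G\,m_He_0^\top+\sum_hm_h\varphi_h^\top$. Then $T_k(g)=v_g^\top Bv_g$, where $B$ is the symmetric part of

$$\kappa X^{-1}\Psi+6L^2\kappa^2X^{-1}m_Hm_H^\top X^{-1}+2^{-10}\kappa\,\Phi\Phi^\top .$$

With $\tilde B=X^{1/2}BX^{1/2}$, we have $\int T_k\,d\rho'=\operatorname{tr}(\tilde BY)-\lambda\operatorname{tr}B$. The last two summands of $B$ are positive semidefinite and $X\succeq\lambda I$, so

$$-\lambda\operatorname{tr}B\le\lambda\kappa\,|\operatorname{tr}(X^{-1}\Psi)|\le\kappa R\sqrt\lambda\,(1+H\sqrt D)\le\omega .\tag{8}$$

Put $b=2^{-10}\kappa\|\Phi\|_X^2$. Since $\|\Phi\|_X^2\le y^2+\omega^2$, we have $b\le\varepsilon$ and $2b\le2^{-10}\kappa N+\omega$. Because $\langle m_H,e_0\rangle=0$,

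$$\operatorname{tr}\tilde B\le\kappa\sum_h\langle m_h,\varphi_h\rangle+6(\kappa RL)^2+b .\tag{9}$$

Next we bound the Frobenius norm. Every hypothesis is nonnegative, so $\|\Psi v_g\|_{X^{-1}}\le R(1+C(g))$. Therefore

$$\begin{aligned}\|X^{-1/2}\Psi X^{1/2}\|_F^2&=\int\|\Psi v_g\|_{X^{-1}}^2\,d\rho+\lambda\|X^{-1/2}\Psi\|_F^2\\&\le R^2\big((1+y)^2+\omega^2\big)\le16R^2L^2 .\end{aligned}$$

It follows that

$$\|\tilde B\|_F\le4\kappa RL+6(\kappa RL)^2+b\le5\kappa RL+b\le\tfrac12,$$

and hence

$$\|\tilde B\|_F^2\le50(\kappa RL)^2+b .\tag{10}$$

Apply $\log\det M\le\operatorname{tr}M-D$ to $M=Y^{1/2}(I-\tilde B)Y^{1/2}$, and then use $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. This yields

$$\operatorname{tr}(\tilde BY)-\mathrm{Div}\le-\log\det(I-\tilde B)\le\operatorname{tr}\tilde B+\|\tilde B\|_F^2 .$$

Combine this with (8), (9), (10), the last inequality of (5), and Proposition 3.1(c):

$$\int T_k\,d\rho'-\mathrm{Div}\le\kappa(P/8-P')+\kappa N\big(-2^{-9}+224\varepsilon+2^{-10}\big)+2\omega .$$

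The bracket is negative and $2\omega\le1/K$, which proves (7). ∎

### C.3 Proof of Theorem 2.4

Set $\xi_k=0$ in episodes that are not regular. Consider the following events, each required to hold for all $k\le K$:

$$\Gamma_k\le L/4,\qquad\sum_{j\le k}(P_j/8-P'_j)\le\log(4/\delta),\qquad\sum_{j\le k}\xi_j\ge-1-\log(4/\delta).$$

The first fails with probability at most $\delta/4$ by Lemma A.1. Each of the others fails with probability at most $\delta/4$, by Propositions 3.1(d) and 3.2 and Ville's inequality for nonnegative supermartingales. We work on the intersection of the three events.

**Every episode is regular.** Suppose that episodes $1,\dots,k$ are regular, where $k\ge0$. By Proposition 3.2, together with $\alpha E\le D$ and $1+\log(4/\delta)\le L/4$,

$$W_k(g^\star)\ge2^{-13}\alpha\kappa\sum_{j\le k}\Gamma_j^2-DL .\tag{11}$$

If $k\ge1$, condition (2) also gives $C(g^\star)\le(1+\eta)L/4+1\le L$ in episode $k$. Hence $g^\star\in\mathcal V_k$.

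Hadamard's inequality gives $U_0\le D\log(1+\lambda)\le1$. Proposition 3.3 then gives

$$U_k\le1+\kappa\log(4/\delta)+1\le3 .$$

Since $\log\det X(\rho)\ge-DL$ for every $\rho$, each distribution $\rho$ on $\mathcal V_k$ satisfies

$$\int W_k\,d\rho\le3+DL .\tag{12}$$

Now apply the optimality condition (6) in episode $k+1$, with $\rho'$ the point mass at $g\in\mathcal V_k$. This condition does not require regularity. It gives

$$\|v_g\|^2_{X_{k+1}^{-1}}\le D+\int W_k\,d\rho_{k+1}-W_k(g)\le D+3+2DL\le\Lambda .$$

So episode $k+1$ is regular, and the induction is complete.

**Realized gaps.** Combine (11) with (12) for the point mass at $g^\star$, at $k=K$:

$$\sum_{k\le K}\Gamma_k^2\le\frac{2^{13}\cdot3DL}{\alpha\kappa}\lesssim D(D+E)L^4 .$$

**Conditional expectations.** Let $q_k=\min\{\Gamma_k,L/4\}^2/L^2\in[0,1]$. Then $\mathbb E_ke^{-q_k}\le\exp(-\mathbb E_kq_k/2)$. With probability at least $1-\delta/4$, therefore,

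$$\sum_k\mathbb E_kq_k\le2\sum_kq_k+2\log(4/\delta).$$

By Lemma A.1,

$$\mathbb E_k\Gamma_k^2-L^2\,\mathbb E_kq_k\le\int_{L/4}^\infty4te^{-t/2}\,dt=(2L+16)e^{-L/8}\le L/K .$$

Thus $\sum_k\mathbb E_k\Gamma_k^2\le2\sum_k\Gamma_k^2+L^3$. A union bound over the four events completes the proof. ∎

## D Lower Bounds

Both constructions have one state and $H=1$. Let $n=d-1$ and $\Omega=\{\pm n^{-1/2}\}^n$. For fixed $u\in\Omega$ and uniform $v\in\Omega$, Hoeffding's inequality gives $\mathbb P(\langle u,v\rangle>t)\le e^{-nt^2/2}$.

### D.1 Proof of Proposition 2.2

**The instance.** Let $\mathcal A$ be a maximal subset of $\Omega$ whose pairwise inner products are at most $1/2$. By maximality, the sets $\{v:\langle u,v\rangle>1/2\}$ for $u\in\mathcal A$ cover $\Omega$. So $|\mathcal A|\ge e^{n/8}$.

Fix $\beta\in(0,1/8]$. For $u\in\mathcal A$, let action $a$ in $\mathcal M_u$ pay a Bernoulli reward with mean $1/2+2\beta\langle u,a\rangle$. The gap function is $g_u(a)=2\beta(1-\langle u,a\rangle)$. It vanishes at $u$ and lies in $[\beta,4\beta]$ elsewhere. These functions lie in the span of $1,a_1,\dots,a_n$, so they form a gap class of dimension $d$.

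**Change of measure.** Let $J=\min\{K-1,\lfloor(n/(128\beta))^2\rfloor\}$. Consider the Bernoulli model with mean $1/2+\langle\theta,a\rangle$ on the ball $\|\theta\|\le2\beta$. Its negative log-likelihood is convex and $4$-Lipschitz in $\theta$.

On any sequence of $J$ convex, $c$-Lipschitz losses over a ball of radius $r$, projected online gradient descent started at the center, with a tuned step size, has regret at most $rc\sqrt J$ (Zinkevich, 2003). Here that regret is at most $8\beta\sqrt J\le n/16$.

Let $\mathbb Q$ be the law of the first $J$ episodes and the following action, when each reward is drawn from the model at the current gradient descent iterate. The learner's own probabilities cancel in the likelihood ratio. The regret bound therefore says that $\mathbb P_u\le e^{n/16}\,\mathbb Q$ for every $u$. For $k\le J+1$,

$$\frac1{|\mathcal A|}\sum_u\mathbb P_u(a_k=u)\le\frac{e^{n/16}}{|\mathcal A|}\le e^{-1/16}.$$

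Hence some $\mathcal M_u$ has expected regret at least

$$(1-e^{-1/16})\,\beta\,(J+1)\gtrsim\min\{\beta K,\ d^2/\beta\}.$$

Choosing $\beta=\max\{\gamma,\min\{1/8,\,d/\sqrt K\}\}$ proves the proposition. ∎

### D.2 Proof of Proposition 2.3

Draw $u_1,\dots,u_{2K}$ independently and uniformly from $\Omega$. By a union bound, the probability that some pair has $|\langle u_i,u_j\rangle|>\eta$ is less than $(2K)^2e^{-n\eta^2/2}=1$. Fix a choice with no such pair.

Take the actions $[2K]$ and the hypotheses $g_i(a)=\frac12(1-\langle u_i,u_a\rangle)$, which form a gap class of dimension $d$. In $\mathcal M_i$, action $i$ pays $1/2$ and every other action pays $0$. The true gap is $\frac12\mathbb I\{a\ne i\}$, so $|g_i-\mathrm{gap}|\le\eta\cdot\mathrm{gap}$.

The learner sees only zeros until it plays $i$. For uniform $i$, it therefore fails to play $i$ in all $K$ episodes with probability at least $1/2$. Its expected regret is at least $K/4$ on some $\mathcal M_i$. ∎
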